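\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\Lz}{\mathfrak{L}_{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE\bf Guaranteed Performance for Analytic Systems with Arbitrary Sampled Sensors Requires a Lie Group: Minimal Filter Order and Inertial Navigation with Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic navigation filters are often built on Lie groups. This paper shows that a Lie group is necessary if any prescribed error envelope is to be guaranteed, for arbitrary sampled sensors, whenever a window of noise-free measurements determines the state, however ill conditioned. For a complete analytic control-affine system, the least number of states that such a filter must integrate between measurements equals the dimension of the strong accessibility Lie algebra. For inertial navigation this number is $9$ with known biases, $27$ with unknown accelerometer bias, and infinite with unknown gyroscope bias. The last obstruction already occurs with two features per camera frame, if accelerations are unrestricted. For generic driftless systems on a compact manifold, with at least two inputs and a fixed generic sensor having fewer outputs than states, no filter of finite order converges, even asymptotically, for all bounded uniformly observable inputs.
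\end{abstract}

\section{Introduction}

A navigation filter integrates the signals of an inertial measurement unit (IMU) and corrects the result when a camera frame arrives. Many filters with proven convergence are posed on the Lie group $\mathbb{SE}_2(3)$, for instance the invariant extended Kalman filter \cite{iekf}, hybrid observers \cite{wang}, and equivariant observers \cite{vangoor}. Ludher, Tawhid, and Hashim \cite{source} aim further. Their filter has fifteen states, estimates both IMU biases, and is designed to keep the errors inside envelopes chosen in advance, in the sense of \cite{ppc}. It assumes three non-collinear features at every instant, so that a single frame fixes the pose. For more general aiding sensors, bias estimation with almost global guarantees is regarded as open \cite{berkane}.

This raises a basic question. If the state is determined only by several frames together, when can a filter of fixed order guarantee performance? Moving horizon estimation \cite{mhe} keeps the whole input signal over a window. Preintegration replaces that signal by a group element when the dynamics allow it \cite{lupton,linobs}. Autonomous systems on bounded sets admit observers of order linear in the state dimension under a distinguishability condition \cite{kkl}, but with inputs the underlying transformation depends in general on the past input \cite{kklinput}. The closest obstructions concern different tasks. Lie algebras govern exact recursive computation of conditional statistics in stochastic filtering \cite{brockett,hms}, and streaming regression needs quadratically many bits \cite{dagan}. They do not limit a filter with real states that only has to make its error small, and may take arbitrarily many windows to do so.

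The question is answered here for noise-free sampled measurements. The order of a filter is the number of states it integrates between frames. The contributions are the following.
\begin{enumerate}
\item For complete analytic control-affine systems and arbitrary sensors, with no bound on conditioning, the minimal order for guaranteed performance is exactly the dimension $d$ of the strong accessibility algebra. Order $d$ gives zero error after one window. Below order $d$, distant trajectories can remain confused for any finite time. If $d=\infty$, one sensor schedule, known in advance, defeats all finite orders.
\item For generic driftless systems on a compact manifold, with at least two inputs and a fixed generic sensor having fewer outputs than states, even asymptotic convergence for all bounded uniformly observable inputs is impossible at finite order.
\item For the model of \cite{source}, $d$ is $9$, $27$, or $\infty$, depending on which biases are unknown. With unknown gyroscope bias, two features per frame, and unrestricted acceleration, no finite order guarantees an attitude error below $84^\circ$ at any frame $T\geq5$, although every six frames determine the state.
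\end{enumerate}
Sufficiency of order $d$ is the known idea of preintegration. The lower bounds are the new part. They combine the antipodal argument of nonlinear approximation theory \cite{dhm} with simultaneous control of many trajectories \cite{likhaneja,agrachev}. The difficulty is to keep the filter confused through many windows while each trajectory stays observable in every window.

Section \ref{sec:frame} sets up the problem and proves the basic lemma. Section \ref{sec:order} determines the minimal order. Section \ref{sec:generic} treats generic systems, and Section \ref{sec:nav} treats inertial navigation. Section \ref{sec:concl} concludes.

\section{Filtering Framework}\label{sec:frame}

\subsection{Preliminaries}

Manifolds have no boundary. The state space $X$ is a connected manifold of dimension $n\geq1$, smoothly embedded in a Euclidean space whose norm $|\cdot|$ measures errors. The flow of a vector field $f$ is $e^{tf}$, and $g_*f$ is the image of $f$ under a diffeomorphism $g$.

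We use the following form of the Borsuk--Ulam theorem \cite[Thm.~33.1]{cf}: a null-homotopic continuous map from the sphere $S^N$ to a smooth $N$-dimensional manifold takes the same value at some pair of antipodal points.

\subsection{Dynamics and Measurements}

Consider
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+\sum_{i=1}^{s}u_i(t)f_i(x),\qquad y_\nu=h_\nu(x(\nu)),
\end{equation}
where $u$ is a smooth measured input with values in $\mathbb R^s$, and frames occur at $\nu=0,1,\ldots$. The sensor $h_\nu$ is a smooth vector-valued map that is made known to the filter at frame $\nu$, as feature positions are in \cite{source}.

An \emph{experiment} on $[0,T]$ consists of an initial state, an input, and sensors $h_0,\ldots,h_T$. It is \emph{observable with window $L$} if, on every $L$ consecutive frames, no other trajectory with the same input and sensors gives the same measurements.

\subsection{Filter Structure and Guaranteed Performance}

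On $[\nu,\nu+1]$, a \emph{filter of order $N$} integrates
\begin{equation}\label{eq:filter}
\dot z=F_\nu(t,z,u(t)),\qquad z(\nu)=z_\nu\in Z_\nu .
\end{equation}
Here $Z_\nu$ is an $N$-dimensional manifold, $F_\nu$ is continuous and locally Lipschitz in $z$, and solutions exist on the whole interval. The \emph{record} at frame $\nu$ consists of the sensors and measurements up to $\nu$ and the terminal values of \eqref{eq:filter} on all earlier intervals. The triple $(Z_\nu,F_\nu,z_\nu)$ and the estimate $\hat x_\nu$ are arbitrary functions of the record.

Thus the update step may be discontinuous and may use unlimited memory and computation. Only the prediction step is counted. Extended Kalman filters, finite filter banks, and geometric filters with resets at frames are all covered.

A filter \emph{guarantees the envelope} $\xi_T\in(0,\infty]$ for window $L$ if $|\hat x_T-x(T)|\leq\xi_T$ for every $T\geq L-1$ and every experiment on $[0,T]$ that is observable with window $L$.

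\subsection{Inputs That a Filter Cannot Distinguish}

A \emph{slot} is a closed interval lying strictly between two consecutive frames. Let $k>N$. A linear space $W$ of $k$-tuples of vectors $\theta=(\theta_1,\ldots,\theta_k)$ is \emph{$N$-spread} if $\dim W=N+1$ and each nonzero element has at most $N$ zero entries. For nonzero vectors $\eta_j$, an example is
\begin{equation}\label{eq:vander}
\{(Q(1)\eta_1,\ldots,Q(k)\eta_k):Q\in\mathbb R[t],\ \deg Q\leq N\}.
\end{equation}

\begin{lem}\label{lem:split}
Let $W$ be $N$-spread and $r\geq1$. There is $c>0$ with the following property. Take a filter of order $N$, its record at frame $\nu$, and $r$ successive slots in $(\nu,\nu+1)$. Let the input in each slot depend continuously on its own parameter in the unit ball of $W$, and fix the input before and between the slots. Then there are $\theta^1,\ldots,\theta^r$ in that ball such that:
\begin{enumerate}
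\item the $2^r$ inputs with parameters $(\sigma_1\theta^1,\ldots,\sigma_r\theta^r)$, $\sigma\in\{\pm1\}^r$, give the same $z$ at the end of the last slot;
\item all but at most $rN$ indices $l$ are \emph{free}, meaning that the $2^r$ sums $\sum_i\sigma_i\theta^i_l$ are at mutual distances at least $c$.
\end{enumerate}
\end{lem}

\begin{proof}
By compactness there is $c_0\in(0,1]$ such that each unit vector of $W$ has at most $N$ entries of norm below $c_0$. Put $\delta=c_0/4$.

Suppose that $z$ at the start of slot $i$ does not depend on the earlier signs. Its value at the end of the slot is a continuous function on the unit ball. The restriction to the $N$-sphere of radius $\delta^i$ is null-homotopic, so it agrees at some pair $\pm\theta^i$. Induction gives 1).

For all but $rN$ indices $l$, one has $|\theta^i_l|\geq c_0\delta^i$ for every $i$. If two sign sequences first differ at $i$, their sums for such an $l$ differ by at least
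\[
2\delta^i\Big(c_0-\frac{\delta}{1-\delta}\Big)\geq c_0\delta^r=:c .
\]
This gives 2).
\end{proof}

We will mostly use the lemma as follows. Let $a_1,\ldots,a_k\in X$ be distinct, with $\theta_j\in T_{a_j}X$. Suppose that the input and the flow map $P^i_\theta$ of slot $i$ are smooth in $\theta$ near $0$, and that
\begin{equation}\label{eq:pulse}
P^i_0=\mathrm{id},\qquad P^i_\theta a_j=a_j+\theta_j+O(|\theta|^2).
\end{equation}
Apply the lemma to the inputs with parameter $\varepsilon\theta$. The maps $\Gamma_\sigma=P^r_{\varepsilon\sigma_r\theta^r}\circ\cdots\circ P^1_{\varepsilon\sigma_1\theta^1}$ satisfy
\begin{equation}\label{eq:taylor}
\Gamma_\sigma x=x+\varepsilon\sum_i\sigma_i\theta^i_l+O(\varepsilon^2)\quad\text{if }x=a_l+O(\varepsilon),
\end{equation}
uniformly in the $\theta^i$. Hence, for small $\varepsilon$ independent of the filter, the $2^r$ points $\Gamma_\sigma x$ are distinct whenever $l$ is free.

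\section{Minimal Order for Guaranteed Performance}\label{sec:order}

\begin{assum}\label{as:analytic}
The manifold $X$ and the fields $f_0,\ldots,f_s$ are real analytic. These fields are complete, and solutions of \eqref{eq:sys} exist in both time directions for every smooth input.
\end{assum}

The \emph{strong accessibility algebra} $\Lz$ is the real Lie algebra generated by the fields $\mathrm{ad}_{f_0}^jf_i$, $i\geq1$, $j\geq0$. Let $d\leq\infty$ be its dimension as a space of vector fields. This can far exceed its rank at a point.

\subsection{Test Points and Nominal Motion}

Run $k$ copies of \eqref{eq:sys} with a common input. For $\ba\in X^k$, let $\Lz(\ba)=\{(v(a_1),\ldots,v(a_k)):v\in\Lz\}$. We use two classical facts about this analytic system on $X^k$ \cite{nagano,sj}.
\begin{itemize}
\item Each $\ba$ lies on a unique maximal integral manifold $O(\ba)$ of $\Lz$, called a leaf. A smooth map with values in a leaf is smooth as a map into that leaf. Flows of the system carry leaves onto leaves.
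\item The set reachable from $\ba$ at an exact time $t>0$ with piecewise constant inputs lies in one leaf and has nonempty interior in it.
\end{itemize}

For each integer $N<d$, fix a subspace $W_N\subset\Lz$ of dimension $N+1$. Call $\ba\in X^k$ \emph{generic} if evaluation at $\ba$ has the largest rank possible on $X^k$, both on $\Lz$ and on every $W_N$. By analyticity, almost every tuple is generic. Evaluation of $W_N$ at suitable $N+1$ points is injective. It is therefore injective at every generic $(N+1)$-tuple.

Choose distinct points $x_*,x_*'$ and two sequences converging to them, so that every finite tuple of distinct chosen points is generic. To do so, draw $x_*,x_*'$ with a density near any two given points, and then draw the others independently with densities in shrinking balls around them. Every finite tuple has a density, so almost every outcome works. The chosen points form a countable compact set $\A$, in which all points except $x_*,x_*'$ are isolated.

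For an input with flow $\Phi_t$ from time $0$, put $g_i^t=(\Phi_t^{-1})_*f_i$. The next lemma is a variant of the universal nonsingular controls of \cite{sontag}.

\begin{lem}\label{lem:nominal}
There is a smooth input $u^0$ such that, for every finite tuple $\ba$ from $\A$ and every nonempty open interval $I\subset(0,\infty)$,
\begin{equation}\label{eq:span}
\mathrm{span}\{g_i^t(\ba):t\in I,\ 1\leq i\leq s\}=\Lz(\ba).
\end{equation}
If $f_0=0$, one can also have $\Phi_\nu=\mathrm{id}$ at all frames.
\end{lem}

\begin{proof}
The left side is contained in the right side because flows carry leaves onto leaves. For fixed $\ba$ and bounded $I$, equality is an open condition on the input. We show that it is dense.

Given $u$, replace it on $I$ by piecewise constant inputs. These form countably many finite-dimensional families, parametrized by values and switching times. By the second fact above and Sard's theorem, the endpoint map of some family has rank $\dim\Lz(\ba)$ somewhere. Its partial derivatives, pulled back to time $0$, lie in the left side of \eqref{eq:span}. So equality holds for that input.

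Equality persists under $L^1$-small changes of input. Hence it holds for some $u+v$ with $v$ smooth and compactly supported in $I$. A minor witnessing it is analytic in $\lambda$ along $u+\lambda v$ and nonzero at $\lambda=1$. It is thus nonzero for arbitrarily small $\lambda$, which proves density. Baire's theorem, applied to all tuples and all intervals with rational ends, gives $u^0$.

If $f_0=0$, replace $u^0$ by $\dot\tau(t)u^0(\tau(t))$ with $\tau(t)=\sin^2\pi t$. The new flow is $\Phi_{\tau(t)}$, and \eqref{eq:span} is preserved.
\end{proof}

From now on in this section, $\Phi_t$ is the flow of $u^0$. With $w=\Phi_t^{-1}x$ and $v=u-u^0$, the dynamics become
\begin{equation}\label{eq:w}
\dot w=\sum_iv_i(t)g_i^t(w).
\end{equation}
Let $\Psi_v$ be the flow map of \eqref{eq:w} for a smooth $v$ supported inside a given slot. It maps each leaf to itself. By \eqref{eq:span}, the maps
\begin{equation}\label{eq:subm}
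v\mapsto\Psi_v\ba,\qquad v\mapsto\Psi_v^{-1}\ba
\end{equation}
are submersions into $O(\ba)$ at $v=0$, already on a finite-dimensional space of such $v$.

\subsection{Sensors with a Single Ambiguous Value}

For a finite set $K\subset X$, define
\begin{equation}\label{eq:sensor}
h_K(x)=(\varphi(x),\ \varphi(x)x,\ \chi(x)).
\end{equation}
Here $\varphi(x)=\prod_{a\in K}|x-a|^2$, and $\chi$ is a polynomial map with $\chi(a)=0$ and $D\chi(a)=\mathbf I$ for $a\in K$. Then $h_K$ is a polynomial immersion that vanishes exactly on $K$ and is injective off $K$.

For $K=\A$, take a smooth $\varphi$ with zero set $\A$ and $\chi(x)=\sum_a\beta_a(x)(x-a)$. The sum runs over the isolated points of $\A$. The bump functions $\beta_a$ have disjoint supports that meet $\A$ only in $a$, satisfy $\beta_a(a)>0$, and are small enough for convergence in $C^\infty$. The smooth sensor $h_\A$ vanishes exactly on $\A$, is injective off $\A$, and is an immersion except at $x_*,x_*'$.

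\subsection{The Order Theorem}

Define $\rho_T=\frac12|\Phi_Tx_*-\Phi_Tx_*'|>0$. An estimate that cannot tell the two nominal trajectories apart errs by at least $\rho_T$ on one of them.

\begin{thm}\label{thm:order}
Let Assumption \ref{as:analytic} hold.
\begin{enumerate}
\item If $d<\infty$, then for every $L$ there is a filter of order $d$ with $\hat x_T=x(T)$ for all $T\geq L-1$ and all experiments observable with window $L$.
\item For every filter of order $N<d$ and every $T\geq1$,
\begin{equation}\label{eq:lower}
\sup|\hat x_T-x(T)|\geq\rho_T ,
\end{equation}
where the supremum is over experiments on $[0,T]$ that have polynomial sensors and are observable with window $2$.
\item If $d=\infty$, then \eqref{eq:lower} also holds, for all $N$ and $T$, with the fixed smooth sensors $h_\nu=h_\A\circ\Phi_\nu^{-1}$ in place of polynomial ones.
\end{enumerate}
Consequently, for $L\geq2$, the least order at which every envelope can be guaranteed is $d$. If $f_0=0$, then $\rho_T$ is constant and the sensor in 3) does not depend on time.
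\end{thm}

In the experiments constructed for 2) and 3), the inputs are arbitrarily close to $u^0$, and the map from the state to two consecutive measurements is an injective immersion on all of $X$.

\begin{proof}
\emph{Part 1).} By Palais' theorem \cite{palais}, a finite-dimensional Lie algebra generated by complete vector fields comes from a Lie group action. Apply this to $\mathbb Rf_0+\Lz$. The ideal $\Lz$ then comes from the action of a $d$-dimensional Lie group $G$.

The fields $(e^{-tf_0})_*f_i$ belong to $\Lz$. Let $U_i(t)$ be the corresponding elements of the Lie algebra of $G$. The flow of \eqref{eq:sys} over $[\nu,\nu+1]$ is $e^{f_0}\circ z(\nu+1)$, where
\[
\dot z=\sum_iu_i(t)U_i(t-\nu)\,z,\qquad z(\nu)=1_G .
\]
Use this equation as \eqref{eq:filter}. The record then contains all flow maps between frames. Let $\hat x_T$ be the final state of the unique trajectory that matches the last $L$ measurements.

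\emph{Part 2).} Choose $r\geq1$ with $k=2^r>2TrN$, and a bijection $j\mapsto\sigma(j)$ from $\{1,\ldots,k\}$ to $\{\pm1\}^r$. Take isolated points $a_1,\ldots,a_k$ of $\A$, half of them close to $x_*$ and half close to $x_*'$. Evaluating $W_N$ at these points gives an $N$-spread space $W\subset\Lz(\ba)$. Place $r$ slots in each of the $T$ intervals. By \eqref{eq:subm}, each slot has a family $v_\theta$, linear in $\theta\in W$, whose flow maps for \eqref{eq:w} satisfy \eqref{eq:pulse}.

We construct sets $J_0=\{1,\ldots,k\}\supset J_1\supset\cdots\supset J_T$ and, for $j\in J_\nu$, an experiment on $[0,\nu]$ starting at $a_j$. All these experiments will have the same record. Let $w_j(\nu)=a_j+O(\varepsilon)$ be their states in the coordinates \eqref{eq:w}, and put $K_\nu=\{w_j(\nu):j\in J_\nu\}$. The sensor at frame $\nu$ is \eqref{eq:sensor} for the set $\Phi_\nu K_\nu$, so every measurement is zero.

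On $[\nu,\nu+1]$, apply Lemma \ref{lem:split} as in \eqref{eq:taylor}. Let $J_{\nu+1}$ be the set of free indices in $J_\nu$, and continue experiment $j$ with signs $\sigma(j)$. The records remain equal.

To check observability, fix $j\in J_{\nu+1}$ and $l\in J_\nu\setminus\{j\}$. The point $\Gamma_{\sigma(j)}w_l(\nu)$ is within $O(\varepsilon)$ of $a_l$. If $l\notin J_{\nu+1}$, then $K_{\nu+1}$ has no point near $a_l$. Otherwise its only such point is $\Gamma_{\sigma(l)}w_l(\nu)$, which is different by \eqref{eq:taylor}. Thus the input of experiment $j$ carries exactly one point of $K_\nu$ into $K_{\nu+1}$. Two distinct states with equal measurements at frame $\nu$ both lie in $K_\nu$, so their measurements differ at frame $\nu+1$.

At most $TrN<k/2$ indices are discarded. Hence $J_T$ contains an index from each half. These two experiments have the same estimate $\hat x_T$. Their final states are arbitrarily close to $\Phi_Tx_*$ and $\Phi_Tx_*'$ if the $a_j$, and then $\varepsilon$, are chosen suitably. This proves \eqref{eq:lower}.

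\emph{Part 3).} Since the sensors are now fixed, each experiment must return exactly to its point of $\A$ at every frame, in the coordinates \eqref{eq:w}.

Let $d_m$ be the dimension of $\Lz$ evaluated at a generic $m$-tuple. For an $m$-tuple $\bb$ from $\A$ and another point $x\in\A$,
\[
d_{m+1}-d_m=\dim\{v(x):v\in\Lz,\ v(\bb)=0\}.
\]
Enlarging $\bb$ shrinks the space on the right, so these increments do not increase. Since $d=\infty$, the $d_m$ are unbounded. Hence all increments are positive, and they equal a constant $\kappa\geq1$ for $m\geq m_0$.

Choose $r,k,\ba$ as in part 2), and a tuple $\bb$ of $m_0$ further points of $\A$. The projection $O(\bb,a_j)\to O(\bb)$ is a submersion. Its fiber over $\bb$ is locally a $\kappa$-dimensional manifold $Y_j$ through $a_j$. The fiber of $O(\bb,\ba)\to O(\bb)$ has dimension $k\kappa$ and lies locally in $\prod_jY_j$. The dimensions agree, so after shrinking the $Y_j$,
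\begin{equation}\label{eq:product}
\{\bb\}\times Y_1\times\cdots\times Y_k\subset O(\bb,\ba).
\end{equation}

Take $W$ as in \eqref{eq:vander}, with $\eta_j$ tangent to $Y_j$. By \eqref{eq:subm} and \eqref{eq:product}, each slot has a smooth family of inputs whose flow maps fix $\bb$ exactly and satisfy \eqref{eq:pulse}. Suppose that the experiments $j\in J_\nu$ have the same record and that $w_j(\nu)=a_j$. We use $r+2$ slots in the next interval.

In the first $r$ slots, proceed as in part 2). This defines $J_{\nu+1}$ and the maps $\Gamma_\sigma$. They fix $\bb$, so $\Gamma_{\sigma(j)}a_j\in Y_j$ for every $j$.

By \eqref{eq:product} and the second map in \eqref{eq:subm}, one common $v=O(\varepsilon)$ in the next slot returns all the points $\Gamma_{\sigma(j)}a_j$ to $a_j$. Let $S_j$ be the map accumulated so far in this interval by experiment $j$. Then $S_ja_j=a_j$. For $l\in J_{\nu+1}\setminus\{j\}$, the point $S_ja_l$ is close to $a_l$ but different from it, by \eqref{eq:taylor}.

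The last slot moves the rest of $\A$ off $\A$. Put $K=\{a_l:l\in J_{\nu+1}\}$. Since the increments are positive, for each $x\in\A\setminus K$ some $v$ moves $x$ to first order without moving $K$ to first order. The set $\A\setminus K$ is compact, so finitely many such $v$ serve a whole neighborhood of it. Correct their linear combinations at second order, using \eqref{eq:subm}, so that $K$ is fixed exactly. This gives a smooth family of flow maps $\Psi^\lambda$ that fix $K$ and satisfy $\partial_\lambda\Psi^\lambda y\neq0$ for small $\lambda$ and all $y$ near $\A\setminus K$.

There are finitely many possible pairs $(\nu,K)$, so $\varepsilon$ can be fixed in advance such that this applies to all $y=S_jx$ with $x\in\A\setminus K$. For each such $y$ and each $x'\in\A$, the set of $\lambda$ with $\Psi^\lambda y=x'$ is null. Choose a small $\lambda$ outside these countably many sets, and use it in all experiments.

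For $l\in J_{\nu+1}\setminus\{j\}$, the point $\Psi^\lambda S_ja_l$ is still close to, and different from, the isolated point $a_l$. Hence $a_j$ is the only point of $\A$ that $\Psi^\lambda S_j$ maps into $\A$. Observability and \eqref{eq:lower} follow as in part 2). The two-frame map is an immersion because $x_*,x_*'$ are moved off $\A$.
\end{proof}

Part 2) concerns filters that accept arbitrary sensors. A restricted class may need less. For instance, the Kalman filter handles all affine dynamics with linear sensors using $n(n+3)/2$ states, while the affine group has dimension $n^2+n$.

\section{Asymptotic Convergence for Generic Systems}\label{sec:generic}

Theorem \ref{thm:order} uses specially constructed sensors, and the conditioning of its experiments may deteriorate as $T$ grows. For generic driftless systems, neither feature is needed.

\subsection{Uniform Observability}

\begin{assum}\label{as:generic}
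The manifold $X$ is compact, $f_0=0$, and $f_1,\ldots,f_s$ are smooth. At any finite set of points, the Lie algebra they generate realizes arbitrary values and first derivatives. The sensor is a fixed smooth map $h:X\to\mathbb R^\ell$, $1\leq\ell<n$, whose first component $h^1$ has finitely many critical points.
\end{assum}

The condition on $h$ holds whenever $h^1$ is a Morse function. The Appendix shows that the condition on the fields holds on a residual set in the $C^\infty$ topology when $s\geq2$.

An input is \emph{uniformly observable} with window $L$ and margin $\mu>0$ if any two of its trajectories satisfy, for every $\nu$,
\begin{equation}\label{eq:uo}
\sum_{j=\nu}^{\nu+L-1}|h(x(j))-h(x'(j))|\geq\mu|x(\nu)-x'(\nu)|.
\end{equation}

Let $\G$ be the group generated by the flows of the $f_i$. A \emph{family} in $\G$ is a fixed product of such flows whose times depend smoothly on parameters. It can be realized by smooth inputs supported in any slot.

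Let $\mathfrak V$ be the span of the fields $g_*f_i$, $g\in\G$. Its $C^\infty$ closure is invariant under $\G$, and hence under brackets with the $f_i$. So the closure contains the Lie algebra. Since subspaces of a finite-dimensional jet space are closed, $\mathfrak V$ itself realizes arbitrary values and first derivatives at finitely many points. Products of the flows $ge^{tf_i}g^{-1}$ give families through the identity with any prescribed partial derivatives in $\mathfrak V$. Two facts follow.
\begin{itemize}
\item[(G1)] A tuple of distinct points can be moved to all nearby tuples by a family through the identity, parametrized by the target. Since $n\geq2$, the space of such tuples is connected, so $\G$ acts transitively on it.
\item[(G2)] Finitely many fields in $\mathfrak V$ that vanish on a finite set $K$ are the partial derivatives of a family that fixes $K$ pointwise. Indeed, (G1) removes the second-order displacement of $K$.
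\end{itemize}

The next lemma adapts the transversality argument for generic observability \cite{aeyels} so that a given finite set stays ambiguous.

\begin{lem}\label{lem:embed}
Let Assumption \ref{as:generic} hold and $q=2n+2$. Let $K$ be a finite subset of a level set of $h$ that contains no critical point of $h^1$. There are $G_1,\ldots,G_q\in\G$, fixing $K$ pointwise, such that
\[
E=(h^1\circ G_1,\ldots,h^1\circ G_q)
\]
is an immersion, and $E(x)=E(x')$ only if $x=x'$ or $x,x'\in K$.
\end{lem}

\begin{proof}
By (G1), choose $G_i$ fixing $K$ so that the components $E_i$ have disjoint critical sets. This persists under small changes of the $G_i$. We twice replace $G_i$ by $G_ig_{\lambda_i}$, with families from (G2) and independent parameters $\lambda_i$.

Both steps use the following count. Consider $q$ smooth scalar equations, the $i$th involving $\lambda_i$ only, on a compact subset of a manifold of dimension at most $2n$. Suppose that at each point at least $2n+1$ of them have nonzero parameter derivative at $\lambda=0$. Locally, the solutions then lie in a submanifold of codimension $2n+1$, whose projection to parameter space is null. So almost every small $\lambda$ leaves no solution. By compactness, it suffices to find suitable fields at each point separately.

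First consider $dE_i(x)\eta=0$ on the unit tangent bundle. Consider also $dE_i(a)\eta-dE_i(a')\eta'=0$ on the unit spheres of $T_aX\times T_{a'}X$, for distinct $a,a'\in K$. A field $v$ vanishing on $K\cup\{x\}$ changes $dE_i(x)\eta$ at the rate $dE_i(x)Dv(x)\eta$. This can be made nonzero for at least $q-1$ indices. The same holds for the second equation, since $Dv(a)$ and $Dv(a')$ can be chosen independently. After a perturbation, $E$ is an immersion, and $(x,x')\mapsto E(x)-E(x')$ is an immersion at each such pair $(a,a')$.

Hence the conclusion holds for pairs in an open neighborhood $\mathcal U$ of the diagonal and of $K\times K$. It continues to hold there under $C^1$-small perturbations that fix $K$.

Next consider $E_i(x)=E_i(x')$ on the compact complement of $\mathcal U$. One of the points, say $x$, is not in $K$. A field vanishing on $K\cup\{x'\}$ can take any value at $x$, and $dE_i(x)\neq0$ for at least $q-1$ indices. A second perturbation removes all these solutions.
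\end{proof}

\subsection{Nonexistence of a Convergent Filter}

\begin{thm}\label{thm:generic}
Let Assumption \ref{as:generic} hold. For every $N$ there are $B,\mu,\rho>0$ with the following property. For every filter of order $N$, there are an initial state and a smooth input with $|u|\leq B$, uniformly observable with window $6n+5$ and margin $\mu$, such that
\[
\limsup_{\nu\to\infty}|\hat x_\nu-x(\nu)|\geq\rho .
\]
\end{thm}

\begin{proof}
Choose $r$ with $k=2^r>rN+1$. Where $dh$ has maximal rank, the level sets of $h$ have positive dimension, because $\ell<n$. So there is a set $K=\{a_1,\ldots,a_k\}$ as in Lemma \ref{lem:embed}. Let $2\rho$ be the least distance between its points. Fix a bijection $j\mapsto\sigma(j)$ onto $\{\pm1\}^r$.

Take $W$ from \eqref{eq:vander} and, by (G1), families satisfying \eqref{eq:pulse}. Let $\Theta$ be the compact set of all $(l,\theta^1,\ldots,\theta^r)$ with $|\theta^i|\leq1$ and $l$ free. By \eqref{eq:taylor}, fix $\varepsilon$ so that, throughout $\Theta$, the points $\Gamma_\sigma a_l$ are distinct and each $\Gamma_\sigma a_j$ is at distance less than $\rho$ from $a_j$.

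By (G1), some $\Lambda\in\G$ takes $\Gamma_{\sigma(j)}a_l$ to $a_j$ for all $j$. Moreover, $\Theta$ is covered by finitely many compact sets on each of which $\Lambda$ is chosen continuously from one family. The maps $S_j=\Lambda\Gamma_{\sigma(j)}$ therefore range over a $C^1$-compact set $\mathcal S$ and are realized by uniformly bounded inputs. They satisfy
\begin{equation}\label{eq:regen}
S_ja_l=a_j,\qquad S_ja_i\notin K\quad(i\neq l).
\end{equation}

Group the frames into blocks of $q$. Between the $i$th and $(i+1)$th frames of a block, apply $G_{i+1}G_i^{-1}$. The states in the block are then $G_1\bar x,\ldots,G_q\bar x$ for some $\bar x$, and the measurements include $E(\bar x)$. Between blocks, apply $G_q^{-1}$, then some $S\in\mathcal S$, then $G_1$. This replaces $\bar x$ by $S\bar x$.

All inputs of this form have a common bound $B$. By Lemma \ref{lem:embed} and \eqref{eq:regen}, each map $(E,E\circ S)$ is an injective immersion of $X$. A $C^1$-compact set of such maps has a common lower Lipschitz bound. Any $3q-1=6n+5$ consecutive frames contain two consecutive blocks, and the flows between frames are uniformly bi-Lipschitz. Thus \eqref{eq:uo} holds with a common $\mu$.

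It remains to choose the maps $S$. Suppose that a block begins with $k$ experiments that have the same record and have $\bar x=a_1,\ldots,a_k$. For the first block, take these points as initial states. The inputs and measurements agree throughout the block, so the estimates agree at its last frame. That estimate is at distance less than $\rho$ from at most one $a_j$.

In the following interval, apply Lemma \ref{lem:split} after $G_q^{-1}$. At least two indices are free. Choose a free $l$ whose experiment had error at least $\rho$ at that last frame. Discard the others, and continue experiment $l$ in $k$ ways, with $S=S_1,\ldots,S_k$. The inputs differ only in the signs, so the records agree. By \eqref{eq:regen}, the next block again begins with $\bar x=a_1,\ldots,a_k$.

Each chosen experiment extends the previous one. Together they define one experiment on $[0,\infty)$ whose error is at least $\rho$ at the end of every block.
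\end{proof}

The pair $(B,\mu)$ must depend on $N$, as the standard covering argument shows (compare \cite{liberzon}). Fix $B$, $\mu$, and $L$, and let $C$ be a Lipschitz constant for flows and measurements over $L$ intervals. Suppose that the state is known to lie in a ball of radius $\varrho$. Propagate a net of that ball with mesh $\mu\varrho/(2C^2)$, whose size is bounded independently of $\varrho$. By \eqref{eq:uo}, the member that best fits the window ends within $\varrho/2$ of the state. Repetition gives exponential convergence at finite order. Theorem \ref{thm:generic} says that no design avoids the growth of the order as these constants worsen.

\section{Inertial Navigation with Bias}\label{sec:nav}

\subsection{Order Required by Each Bias}

The model of \cite{source} is
\begin{equation}\label{eq:ins}
\begin{aligned}
\dot R&=R[\Omega_m-b_\Omega]_\times,\qquad \dot P=V,\\
\dot V&=R(a_m-b_a)-\mathtt g e_3 .
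\end{aligned}
\end{equation}
Here $R\in\mathbb{SO}(3)$ and $P,V\in\mathbb R^3$ are attitude, position, and velocity, $[x]_\times y=x\times y$, and $\mathtt g$ is the gravitational acceleration. The input is the IMU signal $(\Omega_m,a_m)$. The biases are constant, and unknown ones are part of the state.

\begin{cor}\label{cor:ins}
For \eqref{eq:ins} with arbitrary sensors and $L\geq2$, the least order at which every envelope can be guaranteed is $9$ if both biases are known, $27$ if only $b_a$ is unknown, and infinite if $b_\Omega$ is unknown.
\end{cor}

\begin{proof}
Assumption \ref{as:analytic} holds, so we compute $d$. Known biases are absorbed into the input. With both known, $\Lz$ has the basis
\[
R[e_i]_\times\partial_R,\quad Re_i\,\partial_V,\quad Re_i\,\partial_P\qquad(i=1,2,3).
\]
If $b_a$ is unknown, the drift contains $-Rb_a\partial_V$. Two brackets with the rotation fields give $RMb_a\partial_V$ with $M=[e_j]_\times[e_i]_\times=e_ie_j^\top-\delta_{ij}\mathbf I_3$. These matrices span $\mathbb R^{3\times3}$. A further bracket with the drift gives $RMb_a\partial_P$. The resulting $9+9+9$ fields are independent, and their span is closed under brackets with itself and with the drift.

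If $b_\Omega$ is unknown, $j$ brackets of a rotation field with the drift have attitude component $\pm R[[b_\Omega]_\times^je_i]_\times$. This is nonzero and homogeneous of degree $j$ in $b_\Omega$. Hence $d=\infty$.
\end{proof}

\subsection{Two Features per Frame}

The obstruction caused by gyroscope bias does not need an artificial sensor. Let the camera look alternately at two vertical poles, each carrying two features:
\begin{equation}\label{eq:features}
p_{\nu,i}=(-1)^\nu e_1+ie_3,\quad y_{\nu,i}=R(\nu)^\top(p_{\nu,i}-P(\nu)),
\end{equation}
for $i=0,1$. Any two consecutive frames contain four non-collinear features. To exclude aliasing, restrict the state space to $|b_\Omega|\leq1$, in radians per frame.

\begin{thm}\label{thm:nav}
Consider \eqref{eq:ins} and \eqref{eq:features} with both biases unknown. For every filter of finite order and every integer $T\geq5$, there is a smooth motion on $[0,T]$ with
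\[
R(0)=\mathbf I_3,\quad P(0)=V(0)=b_a=0,\quad |b_\Omega|<\pi/T,
\]
such that every six consecutive frames determine the full state, but the attitude error at frame $T$ exceeds $84^\circ$. No bound on the acceleration is imposed.
\end{thm}

\begin{proof}
Identify the horizontal plane with $\mathbb C$. We use $\Omega_m=0$ and $a_m=(\alpha(t),\mathtt g)$ with $\alpha$ complex, and arrange that $y_{\nu,i}=e_1+ie_3$ at all frames.

\emph{Trajectories consistent with six frames.} The difference of the two measurements gives $R(\nu)e_3=e_3$. So $\exp([b_\Omega]_\times)$ fixes $e_3$, and $b_\Omega=-\omega e_3$ with $|\omega|\leq1$. Thus $R(t)$ is the rotation about $e_3$ by an angle $\psi+\omega t$. The height is quadratic in $t$ and vanishes at the frames. Hence the height and the vertical accelerometer bias are zero. The horizontal position $\zeta$ and horizontal bias $\beta$ satisfy
\begin{equation}\label{eq:planar}
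\ddot\zeta=e^{\ii(\psi+\omega t)}(\alpha-\beta),\qquad \zeta(\nu)=(-1)^\nu-e^{\ii(\psi+\omega\nu)} .
\end{equation}
Define
\[
A_\nu(\omega)=\int_{\nu-1}^{\nu+1}(1-|t-\nu|)e^{\ii\omega t}\alpha(t)\,dt .
\]
Taking second differences in \eqref{eq:planar} gives, at the four interior frames,
\begin{equation}\label{eq:second}
A_\nu(\omega)=-4e^{-\ii\psi}(-1)^\nu+\gamma e^{\ii\omega\nu},
\end{equation}
where $\gamma=2-2\cos\omega+\beta\int_{-1}^1(1-|t|)\cos\omega t\,dt$. The last integral is positive, and the sequences $(-1)^\nu$ and $e^{\ii\omega\nu}$ are independent on two consecutive frames. Therefore $\omega$ determines $e^{\ii\psi}$, $\beta$, and the whole trajectory.

Both sequences are annihilated by the difference operator that defines
\[
D_\nu(\omega)=A_{\nu-1}+(1-e^{\ii\omega})A_{\nu-2}-e^{\ii\omega}A_{\nu-3},\quad\nu\geq4 .
\]
So frames $\nu-5,\ldots,\nu$ determine the state if the entire functions $D_{\nu-1}$ and $D_\nu$ have only one common zero in $[-1,1]$.

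\emph{Construction.} Let the filter have order $N$, and take $r\geq1$ with $k=2^r>2TrN$. Choose distinct rates $\omega_j$, half with $\omega_jT\in(0,0.1)$ and half with $\omega_jT\in(\pi-0.1,\pi)$. Motion $j$ has the stated initial data, bias $b_\Omega=-\omega_je_3$, and its own input $\alpha_j$. Write $D^j_\nu$ for the associated functions. As before, we keep a set $J_\nu$ of motions with the same record, starting from all $k$, and assign them distinct signs $\sigma(j)$.

The input on $[\nu-1,\nu]$ enters both $D_\nu(\omega)$ and the position $\zeta(\nu)$ of a motion with rate $\omega$ and $\psi=0$ through the additive term
\[
I_\nu(\alpha;\omega)=\int_{\nu-1}^{\nu}(\nu-t)e^{\ii\omega t}\alpha(t)\,dt .
\]
Distinct exponentials are linearly independent on every slot. So a smooth input supported in any slot can give $I_\nu$ arbitrary complex values at finitely many rates.

Take $W$ from \eqref{eq:vander} with $\eta_j=1$. In each of $r$ slots, use inputs linear in $\theta\in W$ with $I_\nu(\cdot\,;\omega_l)=C_\nu\theta_l$ for all $l$. Apply Lemma \ref{lem:split}, let $J_\nu$ be the free indices in $J_{\nu-1}$, and give motion $j$ the signs $\sigma(j)$. For $\nu\geq4$ and distinct $j,l\in J_\nu$, these slots contribute at least $cC_\nu$ in modulus to
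\begin{equation}\label{eq:diff}
D^j_\nu(\omega_l)-D^l_\nu(\omega_l).
\end{equation}
Choose $C_\nu>0$ beforehand so that $cC_\nu$ exceeds all contributions from earlier intervals. Then \eqref{eq:diff} is nonzero.

In a last slot, add one common input. This does not change \eqref{eq:diff}. Prescribe its value of $I_\nu$ at each $\omega_l$, $l\in J_\nu$, so that motion $l$ reaches $\zeta(\nu)=(-1)^\nu-e^{\ii\omega_l\nu}$. The measurements are then as required, and the records agree. For $\nu\geq4$ it follows that $D^l_\nu(\omega_l)=0$, and hence $D^j_\nu(\omega_l)\neq0$ for $j\neq l$.

At least two motions always remain. So for $\nu\geq5$ each $D^j_{\nu-1}$ is not identically zero and has finitely many zeros in $[-1,1]$. At those zeros that are not rates of remaining motions, also prescribe $I_\nu$ of the common input, so that none of the finitely many $D^j_\nu$ vanishes there. Now $\omega_j$ is the only common zero of $D^j_{\nu-1}$ and $D^j_\nu$ in $[-1,1]$.

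Since $TrN<k/2$, the set $J_T$ contains a motion from each half. They share one estimate, and their attitudes at $T$ differ by an angle greater than $\pi-0.2$. One of the two errors exceeds $(\pi-0.2)/2>84^\circ$.
\end{proof}

Both ingredients are needed. With three non-collinear features in each frame, as in \cite{source}, every frame gives the attitude exactly. With known gyroscope bias, the filter of order $27$ is exact after any window that determines the state.

\section{Conclusion}\label{sec:concl}

For complete analytic control-affine systems with arbitrary sampled sensors, every envelope can be guaranteed at finite order exactly when the inputs act through a finite-dimensional Lie group. Preintegration on that group has minimal order. An unknown gyroscope bias destroys this structure, and the consequence is visible with two features per frame. For the generic driftless systems of Section \ref{sec:generic}, finite order does not even give convergence for all bounded uniformly observable inputs.

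These are worst-case statements for deterministic filters and continuous-time inputs, with no a priori bound on conditioning. They do not exclude guarantees under known input bounds and observability margins, or almost global asymptotic convergence for navigation with bias. The sharp growth of the minimal order with these bounds remains open.

\section*{Appendix}
\begin{center}\textbf{Genericity of the Condition on the Vector Fields}\end{center}

The corresponding statement for values alone is due to \cite{agrachev}. Let $X$ be compact and $s\geq2$. We use the multijet transversality theorem \cite[Ch.~II, Thm.~4.13]{gg}: the jets of a generic smooth section at $k$ distinct points avoid any given countable union of submanifolds of codimension greater than $kn$. In particular, generic $f_1,f_2$ have no common zero.

Fix $k$ and $c\in\{0,\ldots,k\}$, and put $f=f_1+cf_2$. The space of first-order jets of a field at $k$ points has dimension $M=kn(n+1)$. Form the matrix whose columns are these jets for
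\[
\mathrm{ad}_f^{2j}f_2,\qquad 0\leq j<M+kn .
\]
Where $f$ is nonzero at all $k$ points, this matrix is a submersive function of a sufficiently high multijet of $(f,f_2)$. Indeed, fix $f$ and take coordinates near each point in which $f=\partial_1$. The entries are the components of $\partial_1^{2j}f_2$ and $\partial_i\partial_1^{2j}f_2$, which are distinct jet coordinates of $f_2$.

The $M\times(M+kn)$ matrices of rank below $M$ form a finite union of submanifolds of codimension at least $kn+1$. Hence, for generic $(f_1,f_2)$, the matrix has rank $M$ at every tuple of distinct points where $f$ does not vanish. At each point, $f_1+cf_2$ vanishes for at most one $c$. So for each $k$-tuple some $c\in\{0,\ldots,k\}$ applies. Intersecting these residual sets over $c$ and $k$ proves the claim.

\end{document}
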